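# A Kraft Inequality for Best Arm Identification, and the Sharp Cost of Small Gaps among $K$ Arms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study which instance-dependent sample complexities a single $\delta$-PAC algorithm for best arm identification can attain, under both uniform and adaptive sampling. Rewards come from a one-parameter exponential family, the means lie in a compact interval, and $\delta\le 1/4$. We characterise the attainable complexities by a Kraft inequality. The characterisation is exact up to a factor $(1+\eta)/(1-2\delta)$ and an additive term $C/\Delta^2$, where $\Delta$ is half the smallest gap and $C$ depends only on the number of arms $K$, the tolerance $\eta>0$, and the reward model. As an application, we find the sharp constant in the iterated-logarithm cost of separating $K$ means that coalesce along a fixed direction. Known upper bounds attach this cost to the gap between the two best arms. We show that it is governed by the variance of all $K$ means under uniform sampling, and by the gap between the best and the worst arm under adaptive sampling.**

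## I. Introduction

In fixed-confidence Best Arm Identification (BAI), a learner samples $K$ arms until it can name the one with the highest mean, erring with probability at most $\delta$. Under *adaptive sampling* it chooses each pull. Under *uniform sampling* it pulls all the arms in every round, and chooses only when to stop.

The problem is well understood when the instance is fixed and $\delta\to0$. Building on Kaufmann et al. [1], Garivier and Kaufmann [2] found the exact coefficient of $\log(1/\delta)$ in the sample complexity. Degenne and Serré [3] treat this limit in very general models. For Bernoulli arms under uniform sampling, Gupta et al. [4] show that the coefficient depends only on the two best arms, and give two stopping rules that attain it. They observe that neither rule is better on every instance, and that their bounds do not meet at finite $\delta$. They ask for a supplementary lower bound in which the remaining arms appear.

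At fixed $\delta$, a different cost dominates when the gaps are small. Let $\Delta_2$ be the gap between the two best means. A theorem of Farrell [5] implies that for two arms, order $\Delta_2^{-2}\log\log(1/\Delta_2)$ pulls are needed along a sequence of vanishing gaps, and it gives the constant. Agrawal and Ramdas [6] extend this type of bound to general power-one tests. For $K$ arms, the upper bounds of Karnin et al. [7] and Jamieson et al. [8] pay such a term for every gap. Chen and Li [9] and Chen et al. [10] pay it only for the smallest. Recent resolutions of the gap-entropy conjecture [11], [12] determine the instance-wise optimum for Gaussian arms up to a universal factor. The accompanying guarantee for a single algorithm retains the additive term $\Delta_2^{-2}\log\log(1/\Delta_2)$ [12].

### A. Our Contribution

We describe, to first order, every way in which one algorithm can trade off its performance across instances. The classical lower bound charges the mistake probability $\delta$ separately for each instance. We show that, at each alternative instance, one budget of $\delta$ must be shared among the dyadic scales of the gap (Theorem 1). We also show that this is essentially the only constraint (Theorem 3). The two statements match up to the factor and the additive term given in the abstract. The constraint has the form of Kraft's inequality for code lengths [13].

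We then give an explicit solution. Let $\Delta_k$ be the gap between the best and the $k$-th best mean, with $\Delta_{K+1}$ the length of the interval of possible means. Let $D_k$ be the total divergence of the top $k$ means from their average. Under uniform sampling, one stopping rule needs, on every instance, at most
$$(1+\eta)\max_{2\le k\le K}\frac{\log(1/\delta)+\log\bigl(1+\log(\Delta_{k+1}/\Delta_k)\bigr)}{D_k}+\frac{C}{\Delta_2^2}\tag{1}$$
rounds in expectation (Theorem 5). Each term of the maximum is necessary at most scales, up to a factor $1-2\delta$ (Theorem 2). This provides a lower bound of the kind requested in [4]. The same theorems cover adaptive sampling, and they yield the $K$-armed form of Farrell's theorem with its exact constant (Corollary 6).

Two features of (1) are unexpected. The iterated logarithm involves only *ratios* of successive gaps, and it is divided by $D_k$ rather than $D_2$. Inferior arms can therefore make identification faster. Already for $K=3$, the term $\Delta_2^{-2}\log\log(1/\Delta_2)$ can exceed our bound by an unbounded factor. We do not improve on the dependence on $K$ in [11], [12], since our constant $C$ depends on $K$.

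Our proofs use two earlier ideas. Summing stopping probabilities over disjoint time windows underlies the two-armed lower bounds of [5], [9]. Guessing the instance cheaply and then verifying the guess goes back to Kiefer and Sacks [14], and was used for bandits by Karnin [15].

## II. Problem Statement

There are $K\ge2$ arms, indexed by $[K]:=\{1,\dots,K\}$. Their rewards are independent and come from a known family with densities $e^{\theta x-\psi(\theta)}$ with respect to a fixed measure. Here $\theta$ ranges over an open interval on which $\psi''>0$. We parameterise the family by its mean, and write $\sigma^2(x)$ for the variance and $d(x,y)$ for the Kullback–Leibler divergence. All means lie in a known compact interval $I$, of length $R>0$, inside the range of the family. Examples are Bernoulli arms with means in $[0.01,0.99]$ and unit-variance Gaussian arms with means in $[0,1]$.

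An *instance* is a vector $\mu\in I^K$ with a unique best arm $a^*(\mu)$. The set of instances is $\mathcal M$. An algorithm, possibly randomised, stops after $\tau$ pulls and returns an arm $\hat a$. It is *$\delta$-PAC* if $\mathbb E_\mu[\tau]<\infty$ and $\mathbb P_\mu(\hat a\ne a^*(\mu))\le\delta$ for all $\mu\in\mathcal M$. Under uniform sampling, $N=\tau/K$ is the number of rounds.

To treat both regimes together, let $\mathcal N$ be the cone of permitted allocations. It is $[0,\infty)^K$ under adaptive sampling, and the nonnegative multiples of $\mathbf 1=(1,\dots,1)$ under uniform sampling. Each result holds separately for each regime.

### A. Notation

Throughout, $0<\delta\le1/4$, $L:=\log(1/\delta)$, and $0<\eta\le1/10$. The letter $C$ denotes constants that depend only on $K$, $\eta$, the reward family and $I$. They never depend on $\delta$, the instance or the algorithm. The norm $\|\cdot\|$ is the maximum norm. For $n\in\mathcal N$, put
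$$|n|:=\sum_a n_a,\qquad \mathrm{KL}_n(\mu,\lambda):=\sum_a n_a\,d(\mu_a,\lambda_a).$$

When discussing one instance, we index its arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. We set $\Delta_k:=\mu_1-\mu_k$ and $\Delta_{K+1}:=R$. The distance from $\mu$ to the instances with a different best arm is $\Delta(\mu):=\Delta_2/2$. For $j\in\mathbb Z$, the $j$-th *shell* is
$$\mathcal M_j:=\{\mu\in\mathcal M: 2^{-j-1}<\Delta(\mu)\le2^{-j}\}.$$

### B. The Kraft Inequality

A *plan* assigns an allocation $n(\mu)\in\mathcal N$ to every instance. No regularity is required. For $\lambda\in\mathcal M$, let
$$W_j(\lambda):=\sup\bigl\{e^{-\mathrm{KL}_{n(\mu)}(\mu,\lambda)}:\ \mu\in\mathcal M_j,\ a^*(\mu)\ne a^*(\lambda)\bigr\},$$
with $\sup\emptyset=0$. The plan is *$\delta$-feasible* if
$$\sum_{j\in\mathbb Z}W_j(\lambda)\le\delta\quad\text{for every }\lambda\in\mathcal M.\tag{2}$$
Requiring only that each term be at most $\delta$ gives the allocation problem of [2] or, under uniform sampling, that of [4].

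## III. Lower Bounds on the Sample Complexity

Every algorithm gives rise to a feasible plan of nearly the same cost.

**Theorem 1 (General Lower Bound):** For every $\delta$-PAC algorithm there is a $\delta$-feasible plan such that, for all $\mu\in\mathcal M$,
$$|n(\mu)|\le\frac{1+\eta}{1-2\delta}\,\mathbb E_\mu[\tau]+\frac{C}{\Delta(\mu)^2}.$$

The proof is in Appendix B. To state an explicit bound, define for $A\subseteq[K]$ and $2\le k\le K$
$$F_A(n,\mu):=\min_{x\in I}\sum_{a\in A}n_a\,d(\mu_a,x),\qquad \ell_k(\mu):=\log\Bigl(1+\log\frac{\Delta_{k+1}}{\Delta_k}\Bigr).$$
The minimum is attained at the $n$-weighted average of the means in $A$. Thus $F_A$ measures the evidence against a tie among the arms in $A$. Consider the constraints
$$F_{\{1,a\}}(n,\mu)\ge L\quad\text{for all }a\ne1,\tag{3}$$
$$F_{[k]}(n,\mu)\ge L+\ell_k(\mu).\tag{4}$$
Let $T_k(\mu,\delta)$ be the least $|n|$ over $n\in\mathcal N$ satisfying (3) and (4). Let $T^*(\mu,\delta)$ be the least $|n|$ when (4) is imposed for every $k=2,\dots,K$.

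Under uniform sampling these quantities have closed forms. Let $\bar\mu_k$ be the average of the top $k$ means, and $D_k:=\sum_{a\le k}d(\mu_a,\bar\mu_k)$. The strongest constraint in (3) is the one for $a=2$, so
$$\frac{T_k}{K}=\max\Bigl\{\frac{L}{D_2},\frac{L+\ell_k}{D_k}\Bigr\},\qquad \frac{T^*}{K}=\max_{2\le k\le K}\frac{L+\ell_k}{D_k}.\tag{5}$$
Here $D_2$ is the quantity $D^*(\mu_1,\mu_2)$ of [4].

A plan can favour any single instance by spending half of its budget on it. A lower bound involving $\ell_k$ must therefore allow exceptional instances. For $p\in[\mu_k,\mu_1]$ and $i\ge1$, define $\mu^i$ by contracting the top $k$ means towards $p$:
$$\mu^i_a:=p+e^{-i}(\mu_a-p)\ \ (a\le k),\qquad \mu^i_a:=\mu_a\ \ (a>k).$$

**Theorem 2 (Lower Bound at Most Scales):** Let $\mu\in\mathcal M$ and $2\le k\le K$. If $k<K$, assume $\Delta_{k+1}\ge2\Delta_k$. Let $J\ge\max\{C,\log(\Delta_{k+1}/\Delta_k)\}$ be an integer. There is a centre $p\in[\mu_k,\mu_1]$, equal to $\bar\mu_k$ under uniform sampling, such that every $\delta$-PAC algorithm satisfies
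$$\mathbb E_{\mu^i}[\tau]\ge\Bigl(1-\frac{k\delta}{k-1}-\eta\Bigr)T_k(\mu^i,\delta)-\frac{C}{\Delta(\mu^i)^2}$$
for all but at most $\eta J$ of the indices $i\in[J]$.

The proof is in Appendix C. It exploits the fact that all the $\mu^i$ converge to the same $k$-way tie, and so compete for the mistake budget at that point. When $k\ge3$, the nearest *two-way* tie moves with $i$, and this argument charges no iterated logarithm to it.

## IV. $\delta$-PAC Algorithms from Feasible Plans

### A. Locating and Verifying

Fix a $\delta$-feasible plan. Let $r:=K\max_{x\in I}\sigma(x)/\eta^2$ and
$$b(\nu):=|n(\nu)|+C_1/\Delta(\nu)^2,$$
where the constant $C_1$ is chosen in Appendix D. The algorithm runs in epochs $i=0,1,\dots$, with budgets $t_i:=(1+\eta)^iK/\eta^2$. For each $i$, fix a finite $(r/\sqrt{t_i})$-net $\mathcal V_i$ contained in $\{\nu\in\mathcal M:b(\nu)\le t_i\}$. The net may be empty. With $t=t_i$, epoch $i$ proceeds as follows.

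1. **Locate.** Pull each arm $\lceil\eta^2t/K\rceil$ times. If no member of $\mathcal V_i$ is within $2r/\sqrt t$ of the empirical means of this batch, end the epoch. Otherwise let $\nu$ be the first such member.
2. **Verify.** Pull each arm $a$ a further $\lceil(1+\eta)n_a(\nu)+\eta t/K\rceil$ times. If the empirical means of this new batch are within $4r/\sqrt t$ of $\nu$, stop and return $a^*(\nu)$.

If the plan is uniform, so is every batch, and the algorithm is a stopping rule for uniform sampling.

**Theorem 3 (Achievability):** For every $\delta$-feasible plan, this algorithm is $\delta$-PAC and satisfies, for all $\mu\in\mathcal M$,
$$\mathbb E_\mu[\tau]\le(1+\eta)|n(\mu)|+\frac{C}{\Delta(\mu)^2}.$$

The proof is in Appendix D. Theorems 1 and 3 use no structure specific to BAI. Their proofs apply unchanged to any $\mathcal M\subseteq I^K$ and any nonconstant map $a^*$ into a finite set of answers. One takes $\Delta(\mu)$ to be the distance to the instances with a different answer, and assumes that it is positive on $\mathcal M$.

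One consequence is that algorithms can be merged without the multiplicative overhead of interleaving them, even when they sample the arms in very different proportions.

**Corollary 4 (Aggregation):** Given $\delta$-PAC algorithms with stopping times $\tau_1,\tau_2,\dots$, there is a $\delta$-PAC algorithm such that, for all $\mu\in\mathcal M$ and all $i$,
$$\mathbb E_\mu[\tau]\le\frac{1+\eta}{1-2\delta}\,\mathbb E_\mu[\tau_i]+\frac{C\log(i+1)}{\Delta(\mu)^2}.$$

### B. An Explicit Upper Bound

**Theorem 5 (Upper Bound on Every Instance):** There is a $\delta$-PAC algorithm such that, for all $\mu\in\mathcal M$,
$$\mathbb E_\mu[\tau]\le(1+\eta)\,T^*(\mu,\delta)+\frac{C}{\Delta(\mu)^2}.$$

The proof is in Appendix E. Together with (5), the theorem gives (1). Along the instances of Theorem 2 we have $T^*(\mu^i,\delta)/T_k(\mu^i,\delta)\to1$ as $i\to\infty$, uniformly in $\delta$ (Appendix F). Hence the two bounds agree to first order there, apart from the factor $1-k\delta/(k-1)$, whatever the relative sizes of $L$ and $\ell_k$.

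### C. The Sharp Constant for Small Gaps

When all $K$ means coalesce, the remaining factor can also be matched.

**Corollary 6 (Farrell's Constant for $K$ Arms):** Fix $\delta\le1/4$, a point $p$ in the interior of $I$, and $v\in\mathbb R^K$ with a unique largest coordinate. Let $\mu_\varepsilon:=p\mathbf 1+\varepsilon v$. The infima below are over $\delta$-PAC algorithms.

(i) Under uniform sampling, if $\sum_av_a=0$, then
$$\inf\ \limsup_{\varepsilon\downarrow0}\frac{\varepsilon^2\,\mathbb E_{\mu_\varepsilon}[N]}{\log\log(1/\varepsilon)}=\Bigl(1-\frac{K\delta}{K-1}\Bigr)\frac{2\sigma^2(p)}{\sum_av_a^2}.$$

(ii) Under adaptive sampling, if $\max_av_a+\min_av_a=0$, then
$$\inf\ \limsup_{\varepsilon\downarrow0}\frac{\varepsilon^2\,\mathbb E_{\mu_\varepsilon}[\tau]}{\log\log(1/\varepsilon)}=\Bigl(1-\frac{K\delta}{K-1}\Bigr)\frac{8\sigma^2(p)}{(\max_av_a-\min_av_a)^2}.$$

In each regime and for each $\eta$, a single algorithm comes within a factor $1+\eta$ of these values for all such $p$ and $v$.

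Corollaries 4 and 6 are proved in Appendix F.

## V. Illustrations

Table I evaluates Corollary 6 on several configurations with the same top gap $\Delta_2$.

**TABLE I.** Optimal coefficient of $\bigl(1-\frac{K\delta}{K-1}\bigr)\sigma^2\Delta_2^{-2}\log\log(1/\Delta_2)$ as the gaps shrink, with $K$ and $\delta$ fixed.

| Configuration | Rounds, uniform sampling | Pulls, adaptive sampling |
|---|---|---|
| Two arms | $4$ | $8$ |
| $K-1$ tied inferior arms | $2K/(K-1)$ | $8$ |
| $K$ equally spaced means | $24/(K^3-K)$ | $8/(K-1)^2$ |
| Three arms with $\Delta_3=c\Delta_2$ | $3/(c^2-c+1)$ | $8/c^2$ |

The entries fall as arms are added or spread out. The iterated logarithm is the price of learning the *scale* of the gaps, and any departure from a $K$-way tie reveals that scale. In this limit, our adaptive plan spends almost all of its pulls on the best and the worst arms.

The gain can also be in the order of growth. Take three arms with $\Delta_3=\Delta_2\sqrt{\log\log(1/\Delta_2)}$ and fix $\delta$. Theorem 5 gives $O\bigl(\Delta_2^{-2}\log\log\log\log(1/\Delta_2)\bigr)$ pulls, even under uniform sampling.

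Finally, (5) shows a transition when $\delta$ and the gaps vanish together. For $K$ means coalescing in a fixed pattern, the bound $L/D_2$ of [4] remains attainable to first order as long as $\ell_K\le(D_K/D_2-1)L$. For $K=2$ there is no such range.

## VI. Conclusion

For exponential families with means in a compact interval, we have characterised the sample complexities of $\delta$-PAC algorithms by the inequality (2), up to the losses stated in Theorems 1 and 3. Solving the inequality gives a bound that covers both the high-confidence and the small-gap regimes. The two best arms govern the first regime, while the whole group of nearly tied arms governs the second.

The results concern fundamental limits. Our algorithm is not designed for computational efficiency, and iterated logarithms dominate only at extremely small gaps. Natural next steps are to find the best dependence of the additive term on $K$, and to allow Bernoulli means that approach $0$ or $1$.

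## Appendix A: Preliminaries

In the proofs, $O(\eta)$ denotes at most an absolute multiple of $\eta$. Such terms are reduced to $\eta$ by rescaling $\eta$.

Let $c_-$ and $c_+$ be the minimum and maximum of $1/(2\sigma^2)$ on $I$. We have $d(x,y)=\int_x^y(z-x)\sigma^{-2}(z)\,dz$. Hence $c_-(x-y)^2\le d(x,y)\le c_+(x-y)^2$, and both partial derivatives of $d$ are at most $2c_+|x-y|$ in absolute value. The mean value theorem and the AM–GM inequality give
$$d(x',y')\le(1+\eta)\,d(x,y)+C\bigl((x-x')^2+(y-y')^2\bigr).\tag{6}$$

*Padding* an allocation by $u\ge0$ means replacing $n$ with $n+u\mathbf 1$, which stays in $\mathcal N$. For $\{1,a\}\subseteq A$,
$$\mathrm{KL}_{n+u\mathbf 1}(\mu,\lambda)\ge \mathrm{KL}_n(\mu,\lambda)+c_-u\|\mu-\lambda\|^2,\qquad F_A(n+u\mathbf 1,\mu)\ge F_A(n,\mu)+\tfrac12c_-u\Delta_a^2.\tag{7}$$

If $\lambda_a\ge\lambda_1$ for some $a\ne1$, then
$$\mathrm{KL}_n(\mu,\lambda)\ge F_{\{1,a\}}(n,\mu).\tag{8}$$
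Indeed, the point $x$ of $[\mu_a,\mu_1]$ nearest to $\lambda_1$ satisfies $d(\mu_1,x)\le d(\mu_1,\lambda_1)$ and $d(\mu_a,x)\le d(\mu_a,\lambda_a)$.

By the chain rule and Pinsker's inequality, an event $E$ determined by at most $t$ pulls satisfies
$$|\mathbb P_\mu(E)-\mathbb P_\lambda(E)|\le\|\mu-\lambda\|\sqrt{c_+t/2}.\tag{9}$$

**Lemma 7 (Change of Measure):** Fix an algorithm, $\mu\in I^K$ and $T>0$. Let $E\subseteq\{\tau\le T\}$ be determined by the history at stopping, with $\mathbb P_\mu(E)\ge\eta$. There is $n\in\mathcal N$ with $|n|\le(1+\eta)T$ such that
$$\mathbb P_\lambda(E)\ge e^{-\mathrm{KL}_n(\mu,\lambda)-C}\quad\text{for all }\lambda\in I^K.$$

*Proof:* Round each arm's final pull count up to a multiple of $\eta T/(3K)$. On $E$ this produces at most $(3K/\eta+2)^K$ vectors. One of them, say $m$, occurs on an event $E'\subseteq E$ with $\mathbb P_\mu(E')\ge\eta(3K/\eta+2)^{-K}$. It satisfies $m\in\mathcal N$ and $|m|\le(1+\eta/3)T$.

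Let $\theta,\theta'$ be the natural parameters of $\mu_a,\lambda_a$, and put $h=\theta-\theta'$. Under $\mu$, the log-likelihood ratio of one pull of arm $a$ has cumulant generating function
$$\Lambda_a(s)=s\,d(\mu_a,\lambda_a)+\psi(\theta+sh)-\psi(\theta)-sh\psi'(\theta).$$
By compactness, $h^2$ is at most a constant multiple of $d(\mu_a,\lambda_a)$. Taylor's theorem therefore gives an $s>0$, depending only on $\eta$ and the model, for which $0\le\Lambda_a(s)\le s(1+\eta/3)\,d(\mu_a,\lambda_a)$.

Set $n=(1+\eta/3)m$. Let $Z_t$ be the likelihood ratio of $\mu$ to $\lambda$ after $t$ pulls, and $N_a(t)$ the number of pulls of arm $a$. The process $Z_t^s\exp(-\sum_aN_a(t)\Lambda_a(s))$ is a nonnegative martingale under $\mu$. Hence $\mathbb E_\mu[Z_\tau^s\mathbf 1_{E'}]\le e^{s\mathrm{KL}_n(\mu,\lambda)}$. By Jensen's inequality,
$$\mathbb P_\lambda(E')=\mathbb P_\mu(E')\,\mathbb E_\mu[Z_\tau^{-1}\mid E']\ge\mathbb P_\mu(E')\,\mathbb E_\mu[Z_\tau^s\mid E']^{-1/s}\ge\mathbb P_\mu(E')^{1+1/s}e^{-\mathrm{KL}_n(\mu,\lambda)}.\qquad\blacksquare$$

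## Appendix B: Proof of Theorem 1

Put $t_j=\eta^24^j/(2c_+)$. For $\lambda\in\mathcal M$, let
$$w_j(\lambda)=\tfrac34\,\mathbb E_\lambda\Bigl[\frac{t_j}{\tau}\,\mathbf 1\{\tau\ge t_j,\ \hat a\ne a^*(\lambda)\}\Bigr].$$
Since $\sum_{j:t_j\le\tau}t_j/\tau\le4/3$, we have $\sum_jw_j(\lambda)\le\delta$. It suffices to construct a plan of the stated cost with $W_j\le w_j$.

Fix $\mu\in\mathcal M_j$ and write $\Delta=\Delta(\mu)$. Some instance with a different answer lies within $2^{1-j}$ of $\mu$. By (9),
$$\mathbb P_\mu(\tau<t_j,\ \hat a=a^*(\mu))\le\delta+\eta.$$
Let $T=\mathbb E_\mu[\tau]/(1-2\delta-2\eta)$ and $E=\{t_j\le\tau\le T,\ \hat a=a^*(\mu)\}$. Markov's inequality gives
$$\mathbb P_\mu(E)\ge(1-\delta)-(\delta+\eta)-(1-2\delta-2\eta)=\eta.$$

Take $n$ from Lemma 7. For every $\lambda\in\mathcal M$ with $a^*(\lambda)\ne a^*(\mu)$,
$$w_j(\lambda)\ge\frac{3t_j}{4T}\,\mathbb P_\lambda(E)\ge\exp\bigl(-\mathrm{KL}_n(\mu,\lambda)-C-\log(T\Delta^2)\bigr).$$
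Define $n(\mu)$ by padding $n$ by $\eta T/K+C'/\Delta^2$. By (7), this increases the divergence by at least $c_-\eta T\Delta^2/K+c_-C'$. Since $\log x\le\gamma x+\log(1/\gamma)$ for all $x,\gamma>0$, the increase exceeds $C+\log(T\Delta^2)$ for a suitable constant $C'$. Thus $W_j\le w_j$. Finally, $|n(\mu)|\le(1+2\eta)T+KC'/\Delta^2$. ∎

## Appendix C: Proof of Theorem 2

For now, let $p\in[\mu_k,\mu_1]$ be arbitrary. The gaps $\Delta_a$ refer to $\mu$. Put $\lambda=\lim_i\mu^i$, $q=k\delta/(k-1)\le2\delta$, and $B=L+\log(3J)$.

*Step 1: The budget at the tie.* For each $a\le k$, the vector $\lambda$ is a limit of instances with best arm $a$. By (9), $\mathbb P_\lambda(\tau\le t,\hat a\ne a)\le\delta$ for every $t$. Summing over $a\le k$ and letting $t\to\infty$ gives $\mathbb P_\lambda(\tau<\infty)\le q$.

Let $s_i=e^{-i}\Delta_k$, so that $s_i/2\le\|\mu^i-\lambda\|\le s_i$. Define
$$t_i=\frac{2\eta^2}{c_+s_i^2},\qquad w_i=\mathbb E_\lambda\Bigl[\frac{t_i}{\tau}\mathbf 1\{t_i\le\tau<\infty\}\Bigr].$$
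Then $\sum_iw_i\le2q\le4\delta$. Discard the indices with $w_i>8\delta/(\eta J)$, of which there are at most $\eta J/2$. Also discard the indices $i\le i_0$, where $i_0$ is a large constant chosen below. If $J\ge2i_0/\eta$, at most $\eta J$ indices are discarded in all. Fix any remaining $i\in[J]$.

*Step 2: An allocation for $\mu^i$.* By (9), $\mathbb P_{\mu^i}(\tau<t_i)\le q+\eta$. Let $T=\mathbb E_{\mu^i}[\tau]/(1-q-3\eta)$. Let $E$ be the event $\{t_i\le\tau\le T\}$, intersected with $\{\hat a=1\}$ if $\delta\le\eta$. In both cases $\mathbb P_{\mu^i}(E)\ge\eta$. Take $n$ from Lemma 7. Since $w_i\ge(t_i/T)\,\mathbb P_\lambda(E)$,
$$\mathrm{KL}_n(\mu^i,\lambda)\ge B-C-\log(Ts_i^2).$$

We also have $F_{\{1,a\}}(n,\mu^i)\ge L-C$ for every $a\ne1$. This is trivial if $\delta>\eta$. If $\delta\le\eta$, then $\mathbb P_\nu(E)\le\delta$ for every instance $\nu$ with $a^*(\nu)\ne1$, and so $\mathrm{KL}_n(\mu^i,\nu)\ge L-C$. Any vector obtained from $\mu^i$ by giving arms $1$ and $a$ a common mean is a limit of such instances.

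Pad $n$ by $\eta T/K+C'/\Delta(\mu^i)^2$, as in Appendix B. The result $n'$ satisfies
$$|n'|\le(1+2\eta)T+\frac{C}{\Delta(\mu^i)^2},\qquad F_{\{1,a\}}(n',\mu^i)\ge L,\qquad\sum_{a\le k}n'_a\,d(\mu^i_a,p)\ge B.\tag{10}$$

*Step 3: A quadratic program.* Let $G_A(m)=\min_x\sum_{a\in A}m_a(\mu_a-x)^2$. Let $\mathcal P$ be the closed convex set of $m\in\mathcal N$ with $G_{\{1,a\}}(m)\ge L$ for $2\le a\le k$. Define
$$Q=\min\{|m|:m\in\mathcal P,\ G_{[k]}(m)\ge B\},\qquad Q_p=\min\Bigl\{|m|:m\in\mathcal P,\ \sum_{a\le k}m_a(\mu_a-p)^2\ge B\Bigr\}.$$
Put $\kappa_i=e^{-2i}/(2\sigma^2(p))$. For large $i_0$, the divergence $d(x,y)$ is within a factor $1+\eta$ of $(x-y)^2/(2\sigma^2(p))$ on $[\mu_k^i,\mu_1^i]$. By (10), the vector $(1+\eta)\kappa_in'$ is then feasible for $Q_p$. Therefore
$$\mathbb E_{\mu^i}[\tau]\ge\bigl(1-q-O(\eta)\bigr)\frac{Q_p}{\kappa_i}-\frac{C}{\Delta(\mu^i)^2}.\tag{11}$$

*Step 4: Choice of the centre.* Under uniform sampling, $Q_p=Q$ for $p=\bar\mu_k$. Under adaptive sampling, consider the compact convex set $\mathcal P'=\{m\in\mathcal P:|m|\le(1-\eta)Q\}$. If it is empty, then $Q_p\ge(1-\eta)Q$ for every $p$. Otherwise $\max_{\mathcal P'}G_{[k]}<B$. The function $\sum_{a\le k}m_a(\mu_a-p)^2$ is continuous, linear in $m\in\mathcal P'$, and convex in $p\in[\mu_k,\mu_1]$. By the minimax theorem [16], some $p$ keeps it below $B$ on all of $\mathcal P'$. For this $p$, again $Q_p\ge(1-\eta)Q$. The choice depends on neither $i$ nor the algorithm.

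*Step 5: Comparison with $T_k$.* Let $m$ attain $Q$, and pad $(1+\eta)m/\kappa_i$ by $\eta Q/(K\kappa_i)$. At $\mu^i$ this allocation satisfies (3) for $a\le k$. It satisfies (4) because $\ell_k(\mu^i)\le\log(1+2J)\le\log(3J)$.

For $a>k$ we have $\mu_1^i-\mu_a^i\ge\Delta_k$. Also $Q\Delta_k^2\ge L$. By (7), the padding alone makes $F_{\{1,a\}}$ at least $c_-\eta L/(2K\kappa_i)$, which exceeds $L$ for large $i_0$. Thus $T_k(\mu^i,\delta)\le(1+2\eta)Q/\kappa_i$. Combining this with Step 4 and (11) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

*Correctness.* Let the true instance be $\lambda$. Suppose that an epoch with budget $t$ selects $\nu\in\mathcal M_j$ with $a^*(\nu)\ne a^*(\lambda)$. Let $m$ be its verification allocation, so that $|m|\le(1+3\eta)t$. Let $x_a$ be the point of $[\nu_a-4r/\sqrt t,\ \nu_a+4r/\sqrt t]$ nearest to $\lambda_a$. It lies between $\nu_a$ and $\lambda_a$, and hence in $I$.

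The verification samples are fresh. By independence and Chernoff's bound, the conditional probability of stopping is at most $e^{-\mathrm{KL}_m(x,\lambda)}$. Since $\sum_am_a(x_a-\nu_a)^2\le32r^2$, (6) and (7) give
$$\mathrm{KL}_m(x,\lambda)\ge\frac{\mathrm{KL}_m(\nu,\lambda)}{1+\eta}-C\ge \mathrm{KL}_{n(\nu)}(\nu,\lambda)+\frac{c_-\eta\,t\,4^{-j}}{8K}-C.$$
This $C$ does not depend on $C_1$. Moreover, $b(\nu)\le t$ forces $t\,4^{-j}\ge C_1$. Summing over shells and epochs,
$$\mathbb P_\lambda(\text{mistake})\le\sum_jW_j(\lambda)\sum_{l\ge0}\exp\Bigl(C-\frac{c_-\eta\,C_1(1+\eta)^l}{8K}\Bigr).$$
Choose $C_1\ge KR^2/\eta^2$ large enough that the inner sum is at most $1$. By (2), the mistake probability is then at most $\delta$.

*Cost.* Let the true instance be $\mu$. Call an epoch *accurate* if every batch drawn in it has empirical means within $r/\sqrt t$ of $\mu$. Each batch pulls each arm at least $\eta^2t/K$ times. By Chebyshev's inequality and the choice of $r$, an epoch is inaccurate with conditional probability at most $2\eta^2$.

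If an accurate epoch selects $\nu$, then $\|\nu-\mu\|\le3r/\sqrt t$, so the algorithm stops. Let $i^*$ be the first index with $t_{i^*}\ge b(\mu)$, and write $t^*=t_{i^*}$. Since $b(\mu)\ge t_0$, we have $t^*\le(1+\eta)b(\mu)$. For $i\ge i^*$, the net $\mathcal V_i$ has a point within $r/\sqrt{t_i}$ of $\mu$. Hence every accurate epoch with $i\ge i^*$ selects a candidate and stops.

Using $\sum_{i\le i^*}t_i\le2t^*/\eta$, we bound the expected cost in four parts.

- Locating in epochs $i\le i^*$ costs at most $2\eta^2\sum_{i\le i^*}t_i=O(\eta)t^*$.
- Verifying in inaccurate epochs $i\le i^*$ costs at most $2\eta^2(1+3\eta)\sum_{i\le i^*}t_i=O(\eta)t^*$.
- At most one accurate epoch $i\le i^*$ verifies, at a cost of at most $(1+3\eta)t^*$.
- For $l\ge1$, epoch $i^*+l$ is reached with probability at most $(2\eta^2)^l$ and costs at most $2(1+\eta)^lt^*$. These epochs contribute $O(\eta)t^*$.

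Thus $\mathbb E_\mu[\tau]\le(1+O(\eta))\,b(\mu)$. ∎

## Appendix E: Proof of Theorem 5

Let $n^*$ attain $T^*=T^*(\mu,\delta)$, and define the plan
$$n(\mu)=(1+\eta)^2n^*+\frac{\eta T^*}{K}\mathbf 1+\frac{C_2}{\Delta(\mu)^2}\mathbf 1.\tag{12}$$
By Theorem 3, it suffices to show that this plan is $\delta$-feasible for a large constant $C_2$.

Fix $\lambda\in\mathcal M$, with largest mean $\lambda_{\max}$. Let $S$ consist of $-\log_2R$ and the numbers $-\log_2(\lambda_{\max}-\lambda_a)$ for $a\ne a^*(\lambda)$. Let $h_j$ be the distance from $j$ to $S$. As $|S|\le K$,
$$\sum_j(1+h_j)^{-1-\eta}\le H:=2K(1+1/\eta).$$
So (2) follows once we prove, for every $\mu\in\mathcal M_j$ with $a^*(\mu)\ne a^*(\lambda)$, that
$$\mathrm{KL}_{n(\mu)}(\mu,\lambda)\ge L+(1+\eta)\log(1+h_j)+\log H.\tag{13}$$

Write $h=h_j$, $\rho=2^{-j}$, and $z=\|\mu-\lambda\|/\rho$. Note that $z>1/2$. By (7), the second and third terms of (12) contribute at least $c_-\eta T^*\rho^2/(4K)$ and $c_-C_2z^2$, respectively, to the divergence. We first choose a large constant $h_0$, as required in Case 2, and then choose $C_2$.

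*Case 1: $h\le h_0$ or $z\ge h$.* By (3) and (8), the first term of (12) contributes at least $L$. For large $C_2$, the contribution $c_-C_2z^2$ covers the rest of (13).

*Case 2: $h>h_0$ and $z<h$.* Each gap $\lambda_{\max}-\lambda_a$ is either at most $2^{-h}\rho$ or at least $2^h\rho$. The same dichotomy holds for $R$. Since $R>\rho/2$, we get $R\ge2^h\rho$. Let
$$A=\{a:\lambda_{\max}-\lambda_a\le2^{-h}\rho\},\qquad k=|A|.$$
Since $\|\mu-\lambda\|<h\rho$ and $h_0$ is large, $A$ is exactly the set of the top $k$ arms of $\mu$. It contains both $a^*(\mu)$ and $a^*(\lambda)$, so $k\ge2$. The gaps of $\mu$ satisfy
$$\Delta_k\le(2h+1)\rho,\qquad\Delta_{k+1}\ge(2^h-2h)\rho,$$
including when $k=K$. For large $h_0$ this gives $\ell_k(\mu)\ge\log(1+h/2)\ge\log(1+h)-1$.

By (4) and (6),
$$L+\ell_k(\mu)\le\sum_{a\in A}n^*_a\,d(\mu_a,\lambda_{\max})\le(1+\eta)\,\mathrm{KL}_{n^*}(\mu,\lambda)+C\,T^*4^{-h}\rho^2.$$
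Multiply by $1+\eta$. For large $h_0$, the resulting error term is at most $c_-\eta T^*\rho^2/(4K)$. The first two terms of (12) therefore contribute at least
$$(1+\eta)(L+\ell_k(\mu))\ge L+(1+\eta)\log(1+h)-2.$$
The third contributes at least $c_-C_2/4$, which exceeds $2+\log H$ for large $C_2$. This proves (13). ∎

## Appendix F: Remaining Proofs

*Proof of Corollary 4:* Apply Theorem 1 to the $i$-th algorithm, and pad its plan by $\log(i(i+1))/(c_-\Delta(\mu)^2)$. By (7), the sum in (2) for the padded plan is at most $\delta/(i(i+1))$. For each $\mu$, choose the cheapest of the padded allocations. The sum in (2) for the resulting plan is at most $\sum_i\delta/(i(i+1))=\delta$. Now apply Theorem 3. ∎

*Comparison of $T^*$ and $T_k$:* Fix $\mu$ and $k$ as in Theorem 2. For $k'\ne k$, the numbers $\ell_{k'}(\mu^i)$ are bounded uniformly in $i$ and $p$. Since $F_{[k']}\ge F_{\{1,2\}}$, padding an optimal allocation for $T_k$ by $O(e^{2i})$ satisfies all the remaining constraints. Thus $T_k\le T^*\le T_k+O(e^{2i})$. On the other hand, (4) gives $T_k(\mu^i,\delta)\ge e^{2i}\ell_k(\mu^i)/(c_+\Delta_k^2)$, and $\ell_k(\mu^i)\to\infty$. Hence the ratio tends to $1$, uniformly in $\delta$. ∎

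*Proof of Corollary 6:* For the lower bounds, choose $\varepsilon_0>0$ with $\mu=\mu_{\varepsilon_0}\in\mathcal M$. Use (11) with $k=K$ and centre $p$, so that $\mu^i=\mu_\varepsilon$ with $\varepsilon=e^{-i}\varepsilon_0$. From the definition of $Q_p$,
$$Q_p\ge\frac{K\log J}{\varepsilon_0^2\sum_av_a^2}\ \ \text{(uniform)},\qquad Q_p\ge\frac{\log J}{\varepsilon_0^2\max_av_a^2}\ \ \text{(adaptive)}.$$
In case (ii), $\max_av_a^2=(\max_av_a-\min_av_a)^2/4$. For each large $J$, (11) holds for some $i\in[J/2,J]$, and then $\log J=\log\log(1/\varepsilon)+O(1)$. The additive term in (11) is $O(\varepsilon^{-2})$. Letting $J\to\infty$ and then $\eta\to0$ gives both lower bounds.

For the upper bounds, fix $\delta'\in(0,\delta)$. With probability $K(\delta-\delta')/(K-1)$, return a uniformly random arm without sampling. Otherwise run the algorithm of Theorem 5 at level $\delta'$. The mistake probability is at most $(\delta-\delta')+\delta'=\delta$. This algorithm depends on neither $p$ nor $v$.

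At $\mu_\varepsilon$, the numbers $\ell_k$ with $k<K$ do not depend on $\varepsilon$, while $\ell_K\sim\log\log(1/\varepsilon)$. So $O(\varepsilon^{-2})$ pulls of each arm satisfy every constraint except (4) for $k=K$. Under uniform sampling, that constraint is met by
$$(1+o(1))\,\frac{2\sigma^2(p)\,\ell_K}{\varepsilon^2\sum_av_a^2}$$
rounds. Under adaptive sampling, it is met by pulling the best and the worst arm
$$(1+o(1))\,\frac{4\sigma^2(p)\,\ell_K}{\varepsilon^2(\max_av_a-\min_av_a)^2}$$
times each. Substitute these bounds on $T^*(\mu_\varepsilon,\delta')$ into Theorem 5, and multiply by the probability $1-K(\delta-\delta')/(K-1)$ of sampling at all. Taking $\delta'$ and $\eta$ small completes the proof. ∎
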